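# Tight Bounds for Determinization and Limit-determinization of Emerson-Lei Automata in Disjunctive Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states are needed to determinize and to limit-determinize transition-based Emerson-Lei automata (TELA) in disjunctive normal form, if the output may use an arbitrary Emerson-Lei condition. The input has $n\ge2$ states and $m$ disjuncts with $k$ Inf-atoms each, and its alphabet is not fixed. For determinization, the worst case is $(\Theta(nk))^{m(n-1)}$. For $m=1$ it is attained by generalized Büchi automata, for which deterministic Rabin automata are known to need $(\Theta(nk))^n$ states. Thus general acceptance saves exactly one of $n$ round-robin counters. This answers the worst case of a question of John, Jantsch, Baier and Klüppelholz up to a factor $2^{O(n)}$. For limit-determinization we prove the lower bound $m\lceil k/2\rceil(3^n-2^{n+1}+1)$, which matches their breakpoint construction up to a constant factor. In particular, limit-determinizing Büchi automata takes asymptotically $3^n$ states in the worst case.

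## 1 Introduction

Algorithms for synthesis and probabilistic verification need $\omega$-automata with little or no nondeterminism, and removing nondeterminism is often their most expensive step. One way of keeping automata small is to move information from the state space into the acceptance condition. Emerson-Lei conditions [5] go furthest in this direction, as they can express every property of the set of transitions that a run takes infinitely often.

John, Jantsch, Baier and Klüppelholz [7] consider TELA with $n$ states whose condition is in disjunctive normal form (DNF), with $m$ disjuncts of $k$ Inf-atoms each. They determinize one generalized Büchi automaton (GBA) per disjunct and take the product, which has $2^{O(mn\log(nk))}$ states. They also construct limit-deterministic Büchi automata with $O(mk3^n)$ states. Both constructions go through the Inf-atoms with round-robin counters. Their conclusion asks for GBA-determinization procedures which obtain fewer states by using a more general output condition than Rabin or parity.

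There is reason to hope for large savings. If a GBA consists of $n$ isolated states, a deterministic Rabin automaton may need $k^n$ states, whereas a deterministic TELA needs one. We show that almost all of this saving disappears once the GBA has a spare state, with which it can postpone the decision whether a visit to an acceptance set counts.

**Contribution.** Our bounds count states, hold for all $n\ge2$ and $m,k\ge1$, and put no restriction on the type or length of the output condition. The lower bounds use one family of automata (Sec. 3), whose alphabet can be reduced to $m(k+4)$ letters.

We show that determinization needs between $(nk/750)^{m(n-1)}$ and $(384nk)^{m(n-1)}$ states in the worst case (Thm. 4.1). For GBA with a fixed number of states, the cost is therefore $\Theta(k^{n-1})$, compared with $\Theta(k^n)$ for Rabin output. With suitable factors, the product construction is optimal up to $2^{O(mn)}$. We then show that limit-determinization needs $\Theta(mk3^n)$ states in the worst case (Thm. 5.1). Here, general acceptance saves at most a constant factor over Büchi acceptance.

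**Related work.** Schewe and Varghese [13] determinize GBA with $(\Theta(nk))^n$ states and, extending [3], prove optimality for Rabin output. Yan [14] proved a lower bound of $(\Omega(nk))^n$ for Rabin output as well. These bounds depend on the fact that a union of rejecting cycles of a Rabin automaton is rejecting, which fails for TELA. Yan's bound $\Omega((0.76n)^n)$ does cover Muller output, but does not grow with $k$. We use his full automata technique and his idea of splicing runs while preserving what they visit infinitely often.

Our independent layers resemble the multidimensional rankings with which [2] obtains $2^{\Omega(mn\log n)}$ for complementing Rabin automata with $m$ pairs. The double-exponential bound of [10] for Emerson-Lei automata does not separate the three parameters. Upper bounds for complementing TELA in DNF are given in [6]. To our knowledge, the dependence on $k$ was open for unrestricted output conditions.

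Limit-determinization by breakpoints is due to [4] and needs at most $n+3^n$ states for Büchi automata. The related construction of [8] is optimal for alternation removal [1], but that result concerns alternating input. For good-for-MDP automata, a lower bound of order $2^n$ is shown in [12]. For limit-determinization of Büchi automata we are aware only of bounds of the form $2^{\Omega(n)}$ that do not reach the base 3.

## 2 Preliminaries

**Automata.** We write $[n]=\{1,\dots,n\}$ and follow the definitions of [7]. A *TELA* is a tuple $(Q,\Sigma,\delta,I,\alpha)$ with transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I\subseteq Q$. The condition $\alpha$ is a positive Boolean combination of atoms $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$ with $T\subseteq\delta$, which require a run to visit $T$ infinitely and finitely often, respectively. An *$(n,m,k)$-TELA* has $n$ states and a condition
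$$\bigvee_{i\in[m]}\Big(\mathrm{Fin}(T^i_0)\wedge\bigwedge_{c\in[k]}\mathrm{Inf}(T^i_c)\Big).$$
It is a *GBA* if $m=1$ and $T_0^1=\varnothing$, and a *Büchi automaton* if also $k=1$.

A TELA is *deterministic* if $|I|=1$ and $\delta$ is a function $Q\times\Sigma\to Q$. It is *limit-deterministic* if there is a set $Q_D\subseteq Q$ such that no transition leaves $Q_D$, its states have at most one successor per letter, and every accepting run enters it. About the output condition, our lower bounds use only that acceptance is determined by the set of transitions taken infinitely often.

**Classes.** Let $\delta:Q\times\Sigma\to Q$ be extended to words, and let $\Gamma$ be a nonempty set of nonempty words. A *$\Gamma$-class* is a bottom strongly connected component (BSCC) of the graph with edges $q\to\delta(q,u)$ for $u\in\Gamma$. Distinct $\Gamma$-classes are disjoint, and every nonempty set closed under $\Gamma$ contains one.

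For finite $\Gamma$, a *tour* of a class $C$ at $q\in C$ is a sequence of words of $\Gamma$ that leads from $q$ to $q$ and, on its way, reads every $u\in\Gamma$ from every state of $C$. A tour can be chosen to begin with any given sequence of words of $\Gamma$.

## 3 A family of hard TELA

We call the states of the following automaton *points*, to distinguish them from the states of the output.

**Definition 3.1.** The $(n,m,k)$-TELA $\mathcal H_{n,m,k}$ has the points $[n]$, all of which are initial. A letter $a$ specifies, for each *layer* $i\in[m]$ and point $p$, either that $(i,p)$ has no parent, or a *parent* in $[n]$ together with a set of *colors* from $[k]$. Every such specification is a letter.

If $p'$ is the parent of $(i,p)$ in $a$, then $(p',a,p)$ is an *$i$-transition*. The transitions of $\mathcal H_{n,m,k}$ are the $i$-transitions for all $i$. The set $T_0^i$ contains those that are not $i$-transitions. The set $T_c^i$ contains the $i$-transitions $(p',a,p)$ for which $c$ is a color of $(i,p)$ in $a$.

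Note that $\mathcal H_{n,1,k}$ is a GBA. A *branch* of an infinite word is an infinite path of $i$-transitions, for a fixed $i$, that reads a suffix of the word. It is *good* if it sees every color of its layer infinitely often. A good branch extends to an accepting run if its first point is reachable at that position, which gives the following lemma.

**Lemma 3.2.** *Every word accepted by $\mathcal H_{n,m,k}$ has a good branch. A word with a good branch is accepted if the branch reads the entire word, or if each letter gives every point a parent in layer 1.*

*Remark 3.3.* As in [14], the alphabet can be reduced. Consider the $m(k+4)$ letters that are the uncolored identity in all layers but one. In that layer they are either one of four generators of the monoid of partial maps on $[n]$, or the identity with a single color on point 1. Every letter can be replaced by a nonempty word over these letters with the same paths and colors in each layer. Our lower bounds use only Lem. 3.2 and comparisons between sets of transitions, so their proofs apply with the paths of these words in place of transitions.

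## 4 Determinization

**Theorem 4.1.** *Let $n\ge2$ and $m,k\ge1$.*

1. *Every deterministic TELA equivalent to $\mathcal H_{n,m,k}$ has at least $(nk/750)^{m(n-1)}$ states. If $k\ge4(n-1)^2$, it has at least $\big((n-1)!\,k^{n-1}\big)^m$ states.*
2. *Every $(n,m,k)$-TELA has an equivalent deterministic TELA with at most $(384nk)^{m(n-1)}$ states.*

### 4.1 The lower bound

Let $n=d+h$ with $d,h\ge1$. We call $(i,p)$ a *cell* if $p\le d$ and a *slot* otherwise, and we write $o$ for the cell $(1,1)$. Cells carry the long-lived branches. Colors are first placed on slots, and only the next letter reveals whether they count.

**Definition 4.2 (moves).** The letter $\mathsf{keep}$ has no colors, gives each cell $(i,p)$ the parent $p$, and gives each slot the parent 1. The following letters differ from $\mathsf{keep}$ only as stated.

- A *proposal* gives each slot an arbitrary parent in $[d]$ and arbitrary colors.
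- For a cell $x$ and $s>d$, the letter $\mathsf{take}_{x,s}$ gives $x$ the parent $s$.
- For distinct cells $x,y\ne o$ of one layer, $\mathsf{swap}_{x,y}$ exchanges their parents.
- For a cell $x\neq o$, the letter $\mathsf{reset}_x$ gives $x$ the parent 1 if $x$ is in layer 1, and no parent otherwise.

A proposal $a$ *offers $X$ to $x=(i,p)$ at $s$* if the slot $(i,s)$ has parent $p$ and color set $X$. In this case $a\,\mathsf{take}_{x,s}$ is an *$x$-move* with colors $X$. For every proposal $a$, the word $a\,\mathsf{keep}$ is an *idle move*. Swaps and resets are also moves.

Fix a deterministic TELA $\mathcal D$ equivalent to $\mathcal H_{n,m,k}$, with transition function $\delta$. We consider only the letters of Def. 4.2 and the states reachable by them. By Lem. 3.2, a word over these letters is accepted iff it has a good branch. Hence:

$(*)$ If $z$ and $z'$ label cycles at the same state of $\mathcal D$ which use the same set of transitions, then $z^\omega$ has a good branch iff $(z')^\omega$ has one.

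We will shrink the set of allowed moves one cell at a time. For a set of cells $F$ containing $o$, let $\Gamma(F)$ consist of the idle moves, the $y$-moves and resets for cells $y\notin F$, and the swaps of two cells outside $F$. For $x\in F$ and $A\subseteq[k]$, let $\Gamma(F,x,A)$ consist of $\Gamma(F)$ and the $x$-moves whose colors avoid $A$.

The first lemma says that $\mathcal D$ must know the position of a surviving branch.

**Lemma 4.3.** *Let $E$ be a $\Gamma(F)$-class, and let $U\neq\varnothing$ be the set of cells outside $F$ in some layer. Then $E$ contains pairwise disjoint sets $C_x$, for $x\in U$, such that $C_x$ is a $\Gamma(F\cup\{x\},x,\varnothing)$-class.*

Next we measure what a state remembers about a proposal.

**Definition 4.4.** A state $q$ *guards* the cell $(i,p)$ if $\delta(q,a)\ne\delta(q,a')$ for all proposals $a,a'$ such that some slot of layer $i$ has parent $p$ in $a$ and another parent in $a'$.

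The state $q$ *records* $R\subseteq[k]$ at a cell $x$ if $\delta(q,a)\ne\delta(q,a')$ whenever $a$ and $a'$ offer different subsets of $R$ to $x$ at the same $s$. Let $r_x(q)$ be the largest size of such a set $R$.

**Lemma 4.5.** *If $x\in F\setminus\{o\}$, then every state of a $\Gamma(F,x,\varnothing)$-class guards $x$.*

The main step concerns the counter of a cell $x$. For Rabin output, one would withhold a color $c$ from $x$ and argue that different choices of $c$ lead to disjoint classes. A TELA can merge these classes. We therefore withhold a second color $b$. If the classes for $(c,b)$ and $(c',b)$ meet, then together they supply every color except $b$, and a common state is forced to record $b$. So $\mathcal D$ must either keep a counter or record many colors.

**Lemma 4.6.** *Let $x\in F$ and let $C$ be a $\Gamma(F,x,\varnothing)$-class. There are $\Gamma(F)$-classes $E(c,b)\subseteq C$, for $(c,b)\in[k]^2$, such that each state $q$ lies in $E(c,b)$ for at most $k+2r_x(q)^2$ pairs $(c,b)$.*

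What a state gains by recording is quadratic in $r_x(q)$, while the number of its successors is exponential in $r_x(q)$. With enough slots, this cost outweighs the gains at all cells together.

**Proposition 4.7.** *If $h\sqrt k\ge2d$, then $\mathcal D$ has at least $(d!\,d^{h-1}k^d)^m$ states.*

### 4.2 Saving one counter

We modify the generalized history trees of [13], which go back to [9,11]. A tree needs $n$ counters only if each of its leaves holds a single state. Such a leaf follows one run, whose acceptance sets can be passed directly to the output condition. It is enough to do so for one newly created leaf.

Consider an $(n,1,k)$-TELA with sets $T_0,\dots,T_k$. Let $\theta(P,a)$, $\theta_0(P,a)$ and $\theta_c(P,a)$ be the sets of $a$-successors of $P$ via all transitions, via those outside $T_0$, and via those in $T_c\setminus T_0$, respectively.

**Definition 4.8.** A state of the deterministic automaton $\mathcal T$ is a tree with siblings ordered by age and nodes labeled by sets of input states. The children of a node have disjoint nonempty labels contained in its own. Nodes other than the root are *proper*. Each proper node has a counter in $[k]$, and its label contains a state that is in none of its children. Hence there are at most $n$ proper nodes. If there are exactly $n$, one leaf with counter 1 is *frozen*. Otherwise no node is frozen.

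The initial tree is a root labeled $I$. The successor under $a$ is computed as follows.

1. The root label $P$ becomes $\theta(P,a)$, and the root gets a youngest child with this same label. Each old proper node with label $P$ and counter $c$ gets the label $\theta_0(P,a)$ and, unless it is frozen, a youngest child labeled $\theta_c(P,a)$. New nodes have counter 1.
2. States occurring in an older sibling of a node are removed from that node and its descendants. Empty proper nodes are deleted.
3. From the top down, each proper node whose label is covered by its children *flashes*: its descendants are deleted and its counter advances cyclically.
4. If fewer than $n$ proper nodes remain, none is frozen. If $n$ remain and some are new, the leftmost new one becomes the only frozen node. If $n$ remain and all are old, the frozen node stays frozen.

A run is accepting if some proper node is never deleted and either

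- (i) it flashes infinitely often, or
- (ii) it stays frozen forever, and the path formed by its singleton labels visits each of $T_1,\dots,T_k$ infinitely often.

**Proposition 4.9.** *$\mathcal T$ is a deterministic TELA equivalent to the input, and it has at most $(n+1)(4n+8)^nk^{n-1}$ states.*

## 5 Limit-deterministic TELA

**Theorem 5.1.** *Let $n\ge2$ and $m,k\ge1$. Every limit-deterministic TELA equivalent to $\mathcal H_{n,m,k}$ satisfies*
$$|Q_D|\ \ge\ m\,\lceil k/2\rceil\,(3^n-2^{n+1}+1).$$

By [7], every $(n,m,k)$-TELA has an equivalent limit-deterministic Büchi automaton with $O(2^n+mk3^n)$ states, which is even good-for-MDP. Together with the bound $n+3^n$ for Büchi input, this yields the following.

**Corollary 5.2.** *For $n\ge2$, limit-determinizing $(n,m,k)$-TELA takes $\Theta(mk3^n)$ states in the worst case, both for Büchi and for arbitrary output conditions. For Büchi input, the worst case is asymptotically $3^n$.*

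Fix a limit-deterministic TELA equivalent to $\mathcal H_{n,m,k}$. We complete its transitions on $Q_D$ to a function $\delta$ by adding a sink $\bot$. The automaton may choose a different deterministic component for each word, so we need words that are hard for all components at once. In our words, a color is given to one of two points. The descendants of both are then moved around for a long time, before one of the two groups dies.

**Definition 5.3.** A *split* is an ordered pair $(B,Z)$ of disjoint nonempty sets of points. There are $N=3^n-2^{n+1}+1$ splits. A letter *leads from $(B,Z)$ to $(B',Z')$ in layer $i$* if, in this layer, it has no colors, the points of $B'$ have parents in $B$, those of $Z'$ have parents in $Z$, and no other point has a parent. Its other layers are arbitrary.

The graph $G_i$ has the vertices $(q,\sigma)$, for $q\in Q_D\cup\{\bot\}$ and splits $\sigma$. It has an $a$-labeled edge $(q,\sigma)\to(\delta(q,a),\sigma')$ whenever $a$ leads from $\sigma$ to $\sigma'$ in layer $i$. A *module* of layer $i$ is a BSCC of $G_i$. It is *faithful* if no state occurs in it with two different splits.

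Every split occurs in every module, so a faithful module has at least $N$ states. An unfaithful module cannot certify that a color has been seen, and we show that a faithful one can be relied on for only one color. However, a module has the same states as its mirror image, in which $B$ and $Z$ are exchanged. This accounts for the factor $1/2$.

**Proposition 5.4.** *Every layer has $\lceil k/2\rceil$ faithful modules whose sets of states are pairwise disjoint subsets of $Q_D$.*

Modules of different layers may overlap, but only if they are much larger.

**Lemma 5.5.** *If a state occurs in faithful modules of $t$ different layers, then each of these modules has at least $N^t$ states.*

## 6 Conclusion

We have bounded what arbitrary acceptance conditions can contribute to the constructions of [7] in the worst case. For determinization they remove one counter per disjunct, and any further gain is at most $2^{O(mn)}$. For limit-determinization the gain is at most a constant factor.

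Several questions remain. We have not determined the constant in the base of Thm. 4.1, or whether $\lceil k/2\rceil$ can be replaced by $k$ in Thm. 5.1. It would also be interesting to know whether counters can be avoided for automata from applications, in which colors may rarely stay undecided.

## A Proofs for Sec. 4

We first describe the branches of an infinite sequence of moves. The first letter of a move uses only parents in $[d]$, so between moves every branch is in a cell. By Def. 4.2, moves act on branches as follows.

- In an idle move or a $y$-move, a branch stays in its cell. A branch in $y$ sees exactly the colors of the $y$-move, and no other colors are seen.
- A swap exchanges the branches in its two cells.
- The letter $\mathsf{reset}_y$ cuts off every path that is in $y$. If $y$ is in layer 1, a branch in $o$ may continue in $y$. All other branches stay in their cells.

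Given $F$, a *purge* is the sequence of resets of all cells outside $F$. Under moves from $\Gamma(F,x,\varnothing)$, each cell of $F$ carries a branch, and no branch enters $F$ from outside. If purges occur infinitely often, then every branch stays in a single cell of $F$.

**Proof of Lem. 4.3.** Consider the following graph on $E\times U$. For each $u\in\Gamma(F)\setminus\{\mathsf{reset}_x\}$ there is a $u$-labeled edge from $(q,x)$ to $(\delta(q,u),x')$. Here $x'=y$ if $u$ swaps $x$ with $y$, and $x'=x$ otherwise. Let $S$ be a BSCC and put $S_x=\{q\mid(q,x)\in S\}$. Each $S_x$ is nonempty, because of the swaps, and closed under $\Gamma(F\cup\{x\},x,\varnothing)$. So it contains a class $C_x$ as required, and it remains to prove disjointness.

Suppose that $q\in S_x\cap S_y$ with $x\ne y$. Let $z$ label a closed walk at $(q,x)$ which first resets all cells outside $F\cup\{x\}$ and which uses every edge of $S$. Let $z'$ label a closed walk at $(q,y)$ which begins with $\mathsf{reset}_x$. Then $z$ and $zz'$ label cycles at $q$ with the same transitions.

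The second components along the first walk trace a branch of $z^\omega$. This branch is good, as the walk reads an $x$-move with all colors from $(q,x)$.

Now take a branch of $(zz')^\omega$. If it is ever outside $F$, then it is outside $F$ at the start of a later copy of $z$. To survive the resets, it must be in $x$. It then follows the second components, is in $x$ again at the end of $z$, and is cut off by $z'$. Hence all branches stay in $F$, where they see no colors. This contradicts $(*)$. ∎

**Proof of Lem. 4.5.** Let $x=(i,p)$ and let $q$ be in the class. Suppose that $\delta(q,a)=\delta(q,a')$, where the slot $(i,s)$ has parent $p$ in $a$ and another parent in $a'$. Let $z$ be a tour at $q$ which begins with a purge. It reads both $a\,\mathsf{take}_{x,s}$ and $a'\,\mathsf{keep}$ from $q$. Obtain $z'$ from $z$ by replacing this occurrence of $a$ with $a'$. Then $z$ and $zz'$ label cycles at $q$ with the same transitions, and $z^\omega$ has a good branch in $x$.

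In $(zz')^\omega$, the factor $a'\,\mathsf{take}_{x,s}$ cuts off every path that is in $x$. Since $x\in F\setminus\{o\}$, no branch can leave $x$ earlier. So no branch is ever in $x$ between moves. For branches avoiding $x$, this factor acts like an idle move. Because of the purges, every branch therefore stays in a cell of $F\setminus\{x\}$ and sees no colors. This contradicts $(*)$. ∎

**Proof of Lem. 4.6.** Choose a $\Gamma(F,x,\{c\})$-class $C^c\subseteq C$ for each color $c$. For each color $b$, choose a $\Gamma(F,x,\{c,b\})$-class $C^{c,b}\subseteq C^c$ and a $\Gamma(F)$-class $E(c,b)\subseteq C^{c,b}$. Fix a state $q$ and define
$$R_1=\{c\mid q\in C^c\},\qquad R_2=\{b\notin R_1\mid q\in C^{c,b}\cap C^{c',b}\text{ for some }c\ne c'\}.$$

**Claim.** The state $q$ records each of $R_1$ and $R_2$ at $x$.

Let $R$ be one of these sets, and let $a,a'$ offer different sets $X,X'\subseteq R$ to $x$ at $s$. By symmetry, assume that there is $b\in X'\setminus X$. We find a sequence $z$ of moves from $\Gamma(F,x,\{b\})$ that labels a cycle at $q$ and

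- begins with a purge,
- gives $x$ every color except $b$, and
- reads both $a\,\mathsf{take}_{x,s}$ and $a'\,\mathsf{keep}$ from $q$.

If $R=R_1$, take a tour of $C^b$ at $q$ beginning with a purge. If $R=R_2$, choose $c\ne c'$ with $q\in C^{c,b}\cap C^{c',b}$ and concatenate such tours of these two classes. They give $x$ the colors $[k]\setminus\{c,b\}$ and $[k]\setminus\{c',b\}$, whose union is $[k]\setminus\{b\}$. Moreover $c\in R_1$, so $X$ avoids $\{c,b\}$ and the first tour reads $a\,\mathsf{take}_{x,s}$ from $q$.

The word $z^\omega$ has no good branch, since every branch stays in a cell of $F$ and misses $b$. Suppose that $\delta(q,a)=\delta(q,a')$, and obtain $z'$ by replacing the above occurrence of $a$ with $a'$. Then $z$ and $zz'$ label cycles at $q$ with the same transitions, but $(zz')^\omega$ has a good branch in $x$. This contradicts $(*)$ and proves the claim.

If $q\in E(c,b)$, then $c\in R_1$. For each $b\notin R_1\cup R_2$ there is at most one such $c$. So the number of pairs is at most $k+|R_1|(|R_1|+|R_2|)\le k+2r_x(q)^2$. ∎

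**Proof of Prop. 4.7.** Fix the sets provided by Lem. 4.3 and Lem. 4.6 once for each input of these lemmas. We choose a random sequence of pairs $(F,E)$, where $E$ is a $\Gamma(F)$-class.

In the first stage, apply Lem. 4.6 to a fixed $\Gamma(\{o\},o,\varnothing)$-class, pick $(c,b)$ uniformly, and pass to $(\{o\},E(c,b))$. For this stage we put $x=o$ and $U=\{o\}$.

In a later stage, starting from $(F,E)$, let $U$ be the set of cells outside $F$ in the first layer that has such cells. Pick $x\in U$ uniformly, and apply Lem. 4.6 to the class $C_x$ of Lem. 4.3. Pick $(c,b)$ uniformly and pass to $(F\cup\{x\},E(c,b))$.

After $md$ stages, $F$ contains all cells and $E$ is a class for the idle moves. Consider a possible final class $E$ and choose $q\in E$. In each stage, at most one of the possible next pairs has a class containing $q$, because the sets $C_x$ are disjoint and classes for the same set of moves are equal or disjoint. By Lem. 4.6, this pair is chosen with probability at most $(k+2r_x(q)^2)/(|U|k^2)$. The product of the numbers $|U|$ over all stages is $(d!)^m/d$. Therefore
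$$\Pr[E]\ \le\ \frac{d}{(d!\,k^d)^m}\prod_{x}\Big(1+\frac{2r_x(q)^2}{k}\Big),\tag{A.1}$$
where $x$ ranges over all cells.

Let $P_E=\{\delta(q,a)\mid a\text{ is a proposal}\}$. For each cell, fix a largest set recorded there by $q$. Consider the proposals in which each slot offers, to some cell of its layer, a subset of the set fixed for that cell. Any two of them lead from $q$ to different states. Indeed, if they differ in the parent of a slot, then one of the two cells concerned is not $o$, and $q$ guards it by Lem. 4.5. Otherwise they offer different subsets of a recorded set to the same cell at the same $s$. Hence
$$|P_E|\ \ge\ \prod_{i\in[m]}\Big(\sum_{p\in[d]}2^{r_{(i,p)}(q)}\Big)^{h}\ \ge\ d^{mh}\prod_x2^{h\,r_x(q)/d}\ \ge\ d^{mh}\prod_x\Big(1+\frac{2r_x(q)^2}{k}\Big).$$
The second step is the inequality of arithmetic and geometric means. The third uses $h/d\ge2/\sqrt k$ and, for $t=r_x(q)/\sqrt k\geq 0$,
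$$4^t\ \ge\ e^{4t/3}\ \ge\ 1+\tfrac43t+\tfrac89t^2+\tfrac{32}{81}t^3\ \ge\ 1+2t^2.$$

With (A.1) we get $|P_E|\ge(d!\,d^{h-1}k^d)^m\Pr[E]$. The letter $\mathsf{keep}$ maps $P_E$ into $E$, so the sets $P_E$ of different final classes are disjoint. Summing over $E$ proves the bound. ∎

**Proof of Prop. 4.9.** *The automaton is well defined.* New nodes and the frozen node get no children in step 1. If they survive step 2, they are nonempty leaves, so they do not flash and keep counter 1. If all $n$ proper nodes in step 4 are old, the previous tree had the same nodes and one of them was frozen. In a tree with $n$ proper nodes, each has exactly one state outside its children, so a frozen leaf has a singleton label.

*The condition is Emerson-Lei.* As in [11], identify nodes by their addresses in the ordered tree. The entries of a node's address never increase, so the address of a node that is never deleted is eventually constant. Thus (i) is a disjunction of conditions $\mathrm{Fin}(X)\wedge\mathrm{Inf}(Y)$, one per address. Here $X$ contains the transitions in which the node at this address is absent, deleted or moved, and $Y$ those in which it flashes.

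Condition (ii) is one further disjunct. Its Fin-set contains the transitions in which no node stays frozen. Its $c$-th Inf-set contains the $a$-transitions in which a node stays frozen and its label changes from $\{p\}$ to $\{p'\}$ with $(p,a,p')\in T_c$.

*Soundness.* All labels consist of reachable states, and labels of proper nodes are propagated along transitions outside $T_0$. So (ii) directly gives an accepting run. For (i), consider two consecutive flashes of the node, between which its counter is $c$. Every state in its label at the second flash lay in a child. It is therefore reached from the label at the first flash by a path that avoids $T_0$ and visits $T_c$. The counter cycles through $[k]$, so König's lemma gives an accepting run.

*Completeness.* Let $\rho$ be an accepting run, and consider only times after its last visit to $T_0$. Suppose that $\rho$ stays in the label of a node $v$ which no longer flashes, and that it is in a child of $v$ at some time. It then remains in children of $v$ and changes only to older ones. Hence it eventually stays in one child.

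This applies to the root, so the deepest node $v$ in which $\rho$ eventually stays is proper. A node is frozen only during an initial part of its lifetime. If $v$ is frozen forever, then (ii) holds. Otherwise, suppose that $v$ flashes only finitely often, and let $c$ be its final counter. A sufficiently late visit to $T_c$ puts $\rho$ into a child of $v$, contradicting the choice of $v$. So (i) holds.

*Size.* There are at most $4^n$ ordered trees with at most $n$ proper nodes. The labels are determined by mapping each input state to the deepest node containing it, or to none, which gives at most $(n+2)^n$ choices. There are at most $n+1$ choices for the frozen node, and at most $n-1$ counters can vary. ∎

**Proof of Thm. 4.1.** 1.) For $k\ge4(n-1)^2$, Prop. 4.7 with $h=1$ gives the second bound. For the first, let
$$d=\Big\lfloor\frac{n\sqrt k}{2+\sqrt k}\Big\rfloor,\qquad h=n-d=\Big\lceil\frac{2n}{2+\sqrt k}\Big\rceil.$$
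If $d=0$, then $n=2$ and $k\le3$, and the bound is trivial. Otherwise $h\sqrt k\ge2d$ and $d\ge\max(1,\lfloor n/3\rfloor)\ge n/5$. From $h-1\le2n/\sqrt k$ and $(\ln k)/\sqrt k\le2/e$ we get $k^{h-1}\le e^{4n/e}$. Using $d!\ge d^de^{-n}$ and $n\le2(n-1)$, we obtain
$$d!\,d^{h-1}k^d\ \ge\ (dk)^{n-1}e^{-(1+4/e)n}\ \ge\ \Big(\frac{nk}{5e^5}\Big)^{n-1}.$$
As $5e^5<750$, Prop. 4.7 gives the bound.

2.) Apply Prop. 4.9 to each disjunct and take the product with the disjunction of the acceptance conditions, as in [7]. For $n\ge2$ we have $4n+8\le8n$ and $(n+1)(4n+8)\le48^{n-1}$. So each factor has at most $(384nk)^{n-1}$ states. ∎

## B Proofs for Sec. 5

Until the end of the proof of Prop. 5.4 we fix a layer $i$. Let $\sigma_0=(\{1\},\{2\})$. A *loop* is a word that leads, letter by letter, from $\sigma_0$ to $\sigma_0$ in layer $i$. From every vertex $(q,\sigma_0)$, some loop leads into a module. Treating the states one after another, we obtain a single loop $g$ that does so for all $q$.

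The following letters have no parents or colors other than the stated ones, all of which are in layer $i$.

- $\mathsf{in}_c$ gives the points 1 and 2 the parent 1, and gives point 1 the color $c$.
- $\mathsf{commit}$ gives point 1 the parent 1.
- $\mathsf{abort}$ gives point 1 the parent 2.

A *round* is a word $\mathsf{in}_c\,g\,y\,\mathsf{commit}$ or $\mathsf{in}_c\,g\,y\,\mathsf{abort}$, where $y$ is a loop. Exactly one path of $i$-transitions crosses a round. It goes from point 1 to point 1, and it sees $c$ iff the round ends in $\mathsf{commit}$.

**Lemma B.1.** *There is a class $V\subseteq Q_D$ for the set of rounds with the following property. Let $K$ be the set of transitions used by rounds read from $V$. If $z$ labels a cycle at a state of $V$ whose set of transitions is $K$, then $z^\omega$ has a good branch in layer $i$.*

*Proof.* There are countably many rounds, so some infinite sequence of rounds contains every finite sequence of rounds infinitely often. It is accepted by Lem. 3.2. Take an accepting run, which is eventually in $Q_D$.

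By treating the states one after another, we find a sequence of rounds that leads every state into a class. So the run is eventually in a class $V$ between rounds. As $\{\bot\}$ is a class of its own, $V\subseteq Q_D$. In the same way, for each $v\in V$ and round $u$, some sequence of rounds reads $u$ from $v$ at some time, wherever in $V$ it is started. Hence the run takes exactly the transitions of $K$ infinitely often.

So $K$ satisfies the acceptance condition, and all states of $V$ are reachable. Therefore $z^\omega$ is a suffix of an accepted word and has a good branch. The letters $\mathsf{in}_c$ cut all other layers, so this branch is in layer $i$. ∎

For $v\in V$ and $c\in[k]$, let $M(v,c)$ be the module containing $(\delta(v,\mathsf{in}_c\,g),\sigma_0)$. We call these modules *used*. An *exit* of $M$ is a state $q$ with $(q,\sigma_0)\in M$. The set $K$ consists of

- the transitions taken on the words $\mathsf{in}_c\,g$ from $V$,
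- the transitions underlying the edges of used modules, and
- the $\mathsf{commit}$- and $\mathsf{abort}$-transitions from their exits, all of which lead into $V$.

In particular, $\bot$ occurs in no used module.

**Lemma B.2.** *Let $(q,(B,Z))$ and $(q,(B',Z'))$ lie in used modules $M$ and $M'$. Then $B\cup Z=B'\cup Z'$, and $M'$ is $M$ or its mirror image.*

*Proof.* Suppose that $p\in B'\setminus(B\cup Z)$. Start in $V$, enter $M$ and walk to $(q,(B,Z))$. The last letter read gives $p$ no parent in layer $i$. Continue with a letter that leads from $(B',Z')$ to $\sigma_0$ and gives point 1 the parent $p$. This reaches an exit of $M'$, from which we read $\mathsf{commit}$.

The resulting walk uses only transitions of $K$ and ends in $V$, but no path of $i$-transitions crosses its label. Appending rounds extends it to a cycle with transition set $K$, contradicting Lem. B.1. The case $p\in Z'\setminus(B\cup Z)$ is the same, with point 2 and $\mathsf{abort}$. By symmetry, the unions are equal.

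If $B\cap B'$ and $Z\cap Z'$ are both nonempty, a single letter leads from both splits to $\sigma_0$. The two vertices then have a common successor, so $M=M'$. Otherwise, equality of the unions implies that $B\cap Z'$ and $Z\cap B'$ are both nonempty. Exchanging the two sets of every split is an automorphism of $G_i$, so the same argument shows that $M$ is the mirror image of $M'$. ∎

**Lemma B.3.** *Let $q_1,q_2$ be exits of a used module $M$ which is not faithful. Then some word leads from $q_1$ to $q_2$ using only transitions of $M$, and has no path of $i$-transitions from point 1 at its start to point 1 at its end.*

*Proof.* Let $(q,(B,Z))$ and $(q,(B',Z'))$ be different vertices of $M$. By Lem. B.2 we have $B\ne B'$, so we may assume that there is $p\in B'\setminus B$. Let $y_1$ label a walk from $(q_1,\sigma_0)$ to $(q,(B,Z))$. Let $y_2$ label a walk from $(q,(B',Z'))$ to $(q_2,\sigma_0)$ whose first letter leads to $\sigma_0$ and gives point 1 the parent $p$.

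Paths over $y_1$ starting in point 1 end in $B$. Paths over $y_2$ ending in point 1 start in $p\notin B$. So $y_1y_2$ is as required. ∎

**Proof of Prop. 5.4.** By Lem. B.2, a used module shares states with at most one other used module. It thus suffices to show that at least $k$ used modules are faithful.

Define a multigraph $J$ whose vertices are the states of $V$ and two vertices $M^+,M^-$ for each used module $M$. Its edges are:

- $v\to M(v,c)^+$ and $v\to M(v,c)^-$, labeled $c$, for all $v\in V$ and $c\in[k]$;
- $M^+\to\delta(q,\mathsf{commit})$ and $M^-\to\delta(q,\mathsf{abort})$, labeled $q$, for each exit $q$ of $M$.

Every round read from $V$ gives a path of length two, and every edge lies on such a path. As $V$ is a class, $J$ is strongly connected.

For each $M$ in turn, take a shortest path from $M^-$ to $M^+$ in the current graph, and delete all edges into $M^+$ except the last edge of this path. A deleted edge $v\to M^+$ can be replaced by $v\to M^-$ followed by the path. So the graph stays strongly connected, and in the end each $M^+$ has exactly one incoming edge.

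Suppose that fewer than $k$ used modules are faithful. Then some color $b$ labels no remaining edge into a vertex $M^+$ with $M$ faithful. Take a closed walk from a state of $V$ through all remaining edges. We turn it into a cycle of the automaton by realizing each visit to $M^+$ or $M^-$, with the color $c$ and the exit given by its two edges, as follows.

- A visit to $M^-$ becomes a round $\mathsf{in}_c\,g\,y\,\mathsf{abort}$ in which $y$ traverses all edges of $M$.
- A visit to $M^+$ with $M$ faithful becomes a round $\mathsf{in}_c\,g\,y\,\mathsf{commit}$.
- Any other visit to $M^+$ becomes a word $\mathsf{in}_c\,g\,y\,\mathsf{commit}$ with $y$ from Lem. B.3.

No edge into a vertex $M^-$ and no edge labeled by an exit has been deleted. Hence the transition set of this cycle is exactly $K$. Let $z$ be its label.

A path in layer $i$ of $z^\omega$ can see $b$ only by moving to point 1 on a letter $\mathsf{in}_b$. By the choice of $b$, this happens in a visit of the first or third kind. In the first kind, the path cannot be in point 2 before $\mathsf{abort}$. In the third, it cannot be in point 1 before $\mathsf{commit}$. In both cases it is cut off. So no branch in layer $i$ sees $b$, contradicting Lem. B.1. ∎

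**Proof of Lem. 5.5.** Let $q$ be the state, and choose a target split for each of the $t$ layers. The layers of a letter are independent, so some letter $a$ leads, in each of these layers, from the split of $q$ to the target. The state $\delta(q,a)$ then occurs in all $t$ modules, with the chosen splits. By faithfulness, the $N^t$ choices give different states. ∎

**Proof of Thm. 5.1.** Choose $\lceil k/2\rceil$ modules in each layer as in Prop. 5.4, and identify them with their sets of states. Let $t(q)$ be the number of chosen modules containing $q$. These belong to different layers.

For a chosen module $M$, let $t=\max_{q\in M}t(q)$. Since $N\ge2$, Lem. 5.5 gives $|M|\ge N^t\ge tN$, and hence $\sum_{q\in M}1/t(q)\ge N$. Summing over the chosen modules counts each state with total weight at most one, so
$$|Q_D|\ \ge\ \sum_M\sum_{q\in M}\frac1{t(q)}\ \ge\ m\,\lceil k/2\rceil\,N.\qquad∎$$
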